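\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{algo}[1]{\begin{center}\begin{minipage}{0.92\textwidth}
\hrule\smallskip\textbf{#1}\par\smallskip\hrule\smallskip}
{\par\smallskip\hrule\end{minipage}\end{center}}

\title{Potential Reduction for Canonical Duality: Counterexamples and a
Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global convergence theorem for Latorre's potential reduction method
(arXiv:1403.5991, Theorem 6) is false as stated. The method can converge to a
non-solution on a strongly convex problem in one variable, and on another
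instance no method can deliver the stated conclusions. We modify the algorithm
and prove that all four conclusions hold, for the original system of
equations, if and only if KKT points exist and all of them have zero
multiplier. The proof consists of one monotonicity inequality and a
backtracking argument. The condition holds for uniquely localizable sensor
networks.

\medskip\noindent\textbf{Keywords} Interior point methods $\cdot$ Canonical
duality $\cdot$ Global convergence $\cdot$ Sensor network localization
\end{abstract}

\section{Introduction}

This paper concerns the saddle point problem
\begin{equation}\label{eq:saddle}
\min_{x\in\R^n}\max_{\sigma\in\R^m}\
\Xi(x,\sigma)=\tfrac12x^TG(\sigma)x-F(\sigma)^Tx-V^*(\sigma),
\quad\text{s.t.}\quad G(\sigma)\succeq0 .
\end{equation}
The data are twice continuously differentiable, $V^*$ is convex,
$\Xi(x,\cdot)$ is concave for every $x$, and the symmetric matrix $G(\sigma)$
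is concave in $\sigma$ with respect to the semidefinite order.

Latorre \cite{La14} recasts (\ref{eq:saddle}) as a system of constrained
equations $H(z)=0$, $z\in\Omega$, and applies to it an interior point
algorithm called CPRA. The main result of that paper, its Theorem 6, asserts
four properties of the iterates $z^k$:
\begin{itemize}
\item[(a)] $\{H(z^k)\}$ is bounded;
\item[(b)] every accumulation point of $\{z^k\}$ is a zero of $H$ in $\Omega$;
\item[(c)] $H(z^k)\to0$;
\item[(d)] $\{z^k\}$ is bounded.
\end{itemize}
The argument goes through six structural assumptions, three preparatory
theorems and the convergence theorem of Monteiro and Pang \cite{MP99}.
Counterexamples to other statements in canonical duality are discussed by
Z\u{a}linescu \cite{Za18}; we know of no earlier refutation or repair of this
one.

The theorem cannot be proved at its stated strength, because it is false. Our
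contributions are the following.
\begin{itemize}
\item Two counterexamples. The first shows that a hypothesis must be added,
whatever the algorithm. The second shows that the algorithm must be changed
too, even when there is a unique solution and $G\succ0$ there.
\item A short, self-contained proof of (a)--(d), with the same $H$ and
$\Omega$, for a modified potential reduction algorithm. There is one added
hypothesis, and it is necessary and sufficient for this algorithm. The
starting point $(x^0,\sigma^0)$ is arbitrary, and no strict feasibility,
coercivity or rank condition is needed.
\end{itemize}

The tools are known. The bent Newton step with a line search on a potential
follows \cite{MP99}, and the homotopy parameter is treated as an unknown as in
\cite{QSZ00}. The closest methods are those that add a Tikhonov term to the
central path of a complementarity problem \cite{ZL01,ZTZ04}; see
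\cite{PG20,TLMO19} for regularization and identity shifts in semidefinite
programming. A vanishing shift of the constraints also appears in
\cite[Section 4]{La14}. Our main inequality adapts the maximal complementarity
argument of G\"uler and Ye \cite{GY93}. The second counterexample is a case of
the jamming phenomenon described by W\"achter and Biegler \cite{WB00}.

Section 2 recalls where (\ref{eq:saddle}) comes from. Section 3 gives the
constrained equations, the counterexamples and the corrected theorem. Section 4
treats sensor networks, and Section 5 concludes.

\emph{Notation.} $\calS^n_+$ is the cone of symmetric positive semidefinite
$n\times n$ matrices, $I$ is the identity, and $X\bullet Y=\tr(X^TY)$. Norms
are Euclidean or Frobenius, and $J$ denotes a Jacobian. We write
$y=(x,\sigma)$. A map $T$ is monotone if $(y-y')^T(T(y)-T(y'))\ge0$ on its
domain.

\section{Background on Canonical Duality}

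Consider the minimization of
\[
P(x)=V(\Lambda(x))+\tfrac12x^TAx-c^Tx,\qquad
\Lambda_l(x)=\tfrac12x^TC_lx-b_l^Tx\quad(l=1,\dots,m),
\]
where $V$ is a closed convex function with conjugate $V^*$. Then
$P(x)=\sup_\sigma\Xi(x,\sigma)$, with $G(\sigma)=A+\sum_l\sigma_lC_l$ and
$F(\sigma)=c+\sum_l\sigma_lb_l$. If $(\bar x,\bar\sigma)$ is a critical point
of $\Xi$ and $G(\bar\sigma)\succeq0$, then
\[
P(x)\ge\Xi(x,\bar\sigma)\ge\Xi(\bar x,\bar\sigma)=P(\bar x)
\quad\text{for all }x .
\]
Such a point therefore certifies a global minimum \cite{Gao00,Za18}. It need
not exist, however.

\section{Potential Reduction Algorithms}

\subsection{The System of Constrained Equations}

Let $\Gamma=(\nabla_x\Xi,-\nabla_\sigma\Xi)$ and
$\Gamma_L(y,L)=\Gamma(y)-\nabla_y(L\bullet G(\sigma))$, where $L$ is held
fixed in the differentiation. A \emph{KKT point} of (\ref{eq:saddle}) is a
pair $(y,L)$ with
\begin{equation}\label{eq:kkt}
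\Gamma_L(y,L)=0,\quad L\succeq0,\quad G(\sigma)\succeq0,\quad
L\bullet G(\sigma)=0 .
\end{equation}
The system studied in \cite{La14} is
\begin{equation}\label{eq:ce}
H(z):=\bigl(\Gamma_L(y,L),\ W-G(\sigma),\ \tfrac12(LW+WL),\ L\bigr)=0,
\end{equation}
where $z=(y,L,W)\in\Omega:=\R^{n+m}\times\calS^n_+\times\calS^n_+$. Its
solutions correspond to the KKT points with $L=0$, that is, to the certificates
of Section 2.

Let $\Omega_I$ be the set of interior points of $\Omega$ at which the three
matrix blocks $H_2,H_3,H_4$ of $H$ are positive definite. On this set CPRA uses
the potential
\[
\psi(z)=\eta\log\|H(z)\|^2-\sum_{i=2}^4\log\det H_i(z),\qquad\eta\ge2n .
\]
It stops when $\|\Gamma(y^k)\|^2<\epsilon$. Otherwise it picks
$\beta_k\in(0,1/3)$ and computes
\begin{equation}\label{eq:ls}
d^k=\arg\min_d\Bigl\|Q(z^k,d)+H(z^k)
-\beta_k\frac{\tr H_2(z^k)}{n}\,(0,I,0,0)\Bigr\| .
\end{equation}
It then moves to $z^{k+1}=z^k+\alpha_kd^k$, where $\alpha_k>0$ and, for a
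fixed $\gamma\in(0,1)$,
\begin{equation}\label{eq:test}
\psi(z^{k+1})\le\psi(z^k)+\gamma\nabla\psi(z^k)\bullet d^k .
\end{equation}
The map $Q(z,\cdot)$ is meant to be $JH(z)$, although the printed formula
differs from it. Also, (\ref{eq:test}) is printed without the usual factor
$\alpha_k$. The failures below persist when these misprints are corrected.

\subsection{Counterexamples}

\begin{theorem}\label{th:nosol}
There is an instance of (\ref{eq:saddle}) for which no sequence in $\Omega$
satisfies (c), and hence none satisfies both (b) and (d).
\end{theorem}

\begin{proof}
Take $n=1$, $A=c=0$, $\Lambda(x)=(x^2/2,x)$ and
$V(\xi)=\frac12(\xi_1-1)^2+\frac12\xi_2^2$. Then
$\Xi=\frac12\sigma_1x^2+\sigma_2x-\frac12\|\sigma\|^2-\sigma_1$ and
\[
H=\bigl(\sigma_1x+\sigma_2,\ \ \sigma_1+1-\tfrac12x^2-L,\ \ \sigma_2-x,\ \
W-\sigma_1,\ \ LW,\ \ L\bigr).
\]
Suppose that $H\to0$ along a sequence in $\Omega$. Then $L\to0$, and
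$\liminf\sigma_1\ge0$ because $W\ge0$. The first entry minus the third is
$(\sigma_1+1)x$, so $x\to0$. The second entry now gives $\sigma_1\to-1$, a
contradiction. Finally, (b) and (d) together imply (c), since $H$ is
continuous.
\end{proof}

\begin{theorem}\label{th:jam}
Let $\Xi=\frac12\sigma x^2-\frac12(\sigma-2)^2$, which corresponds to
$P(x)=x^4/8+x^2$. Then (\ref{eq:ce}) has the unique solution
$(x,\sigma,L,W)=(0,2,0,2)$. For $\epsilon\le1/2$ and all small $t>0$, every
run of CPRA from $z^0=(0,1,1,1+t)\in\Omega_I$ is infinite and converges to a
point where $H\ne0$. Thus (b) and (c) fail.
\end{theorem}

\begin{proof}
Here
\begin{align*}
H(z)&=\bigl(\sigma x,\ \ \sigma-2-\tfrac12x^2-L,\ \ W-\sigma,\ \ LW,\ \ L\bigr),\\
Q(z,d)&=\bigl(\sigma\,dx+x\,d\sigma,\ \ d\sigma-x\,dx+s\,dL,\ \ dW-d\sigma,\ \
\kappa(W\,dL+L\,dW),\ \ dL\bigr),
\end{align*}
with $(s,\kappa)=(-1,1)$ for the Jacobian and $(s,\kappa)=(1,2)$ for the
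printed formula. If $H=0$, then $L=0$ and $W=\sigma=2+x^2/2>0$, so $x=0$.

At $\hat z=(0,1,1,1)$ the map $Q(\hat z,\cdot)$ is injective,
$H(\hat z)=(0,-2,0,1,1)$, and the term with $\beta_k$ vanishes. The solution
of (\ref{eq:ls}) is given by
\[
\begin{array}{c|c|c}
(s,\kappa)&d=(dx,d\sigma,dL,dW)&Q(\hat z,d)+H(\hat z)\\\hline
(-1,1)&(0,4,-9,3)/7&(0,-1,-1,1,-2)/7\\
(1,2)&(0,17,-9,7)/9&(0,-10,-10,5,0)/9
\end{array}
\]
since each residual is orthogonal to the range of $Q(\hat z,\cdot)$. In both
cases $dW-d\sigma\le-1/7$ and $\|d\|<3$. By continuity there is a closed ball
$U$ about $\hat z$, of radius $\delta\in(0,1/4]$, on which $Q$ is injective and
\[
dW-d\sigma\le-1/8,\qquad\|d\|\le3\qquad\text{for all }\beta_k\in[0,1/3].
\]

Put $\Delta=W-\sigma$, which must stay positive for $\psi$ to be defined. If
$z^k\in U$, then
\[
\|z^{k+1}-z^k\|\le3\alpha_k\le24(\Delta_k-\Delta_{k+1}).
\]
Let $t\le\delta/25$. Since $\Delta_0=\|z^0-\hat z\|=t$, induction shows that
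$0<\Delta_k\le t$, that all iterates lie in $U$, and that the steps have total
length at most $24t$. An infinite run therefore converges to a point of $U$,
where $\|H\|\ge L\ge3/4$.

It remains to see that every run is infinite. On $U$ we have
$\|\Gamma\|^2\ge(2-\sigma)^2>1/2$, so the stopping test never succeeds. Also
$\psi=-\log\Delta+g$ with $g$ smooth on $U$. Hence, for small $t$,
\[
\nabla\psi(z^k)\bullet d^k\ge\frac1{8t}-3\max_U\|\nabla g\|>0 ,
\]
and every sufficiently small $\alpha_k>0$ satisfies (\ref{eq:test}).
\end{proof}

\begin{remark}
The confinement to $U$ did not use (\ref{eq:test}), so no other rule for
choosing positive steps can help. Nor does it help to assume that $JH$ has full
column rank on all of $\Omega_I$. Adding a dual variable $\sigma_2$ and the term
$\sigma_2x$ to $\Xi$ secures that property, and the same proof applies near
$\sigma_2=0$.

The error in \cite{La14} lies in its Theorem 5, which claims that $d^k$ is a
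descent direction. Its proof replaces the projector $J(J^TJ)^{-1}J^T$, where
$J=JH(z)$, by the identity, although $J$ has more rows than columns. The theory
of \cite{MP99} concerns square systems.
\end{remark}

\begin{remark}
A conditional statement survives for CPRA. Each of the $3n$ eigenvalues of
$H_2,H_3,H_4$ is at most $\|H\|$, so $\psi\ge(2\eta-3n)\log\|H\|$. Thus (a)
holds if $\psi(z^k)$ is bounded above, and (b) and (c) hold if
$\psi(z^k)\to-\infty$.
\end{remark}

\subsection{Key Assumption and Corrected Convergence Result}

The only hypothesis that we add is the following.

\medskip\noindent
\textbf{(E)} Problem (\ref{eq:saddle}) has a KKT point, and every KKT point has
$L=0$.
\medskip

We do not impose $L=0$ as an extra equation. The unknown is $u=(y,\mu)$, with
$\mu>0$ and $y$ in the open convex set
$Y_\mu=\{y:G(\sigma)+\mu I\succ0\}$. Define
\[
W=G(\sigma)+\mu I,\qquad L=\mu W^{-1},\qquad z(u)=(y,L,W),\qquad
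r(u)=\frac{\Gamma_L(y,L)}{\mu}+2y .
\]
Then $r$ is continuously differentiable, $z(u)\in\Omega_I$, and
\begin{equation}\label{eq:Hu}
H(z(u))=\bigl(\mu(r(u)-2y),\ \mu I,\ \mu I,\ L\bigr).
\end{equation}
For $\rho>0$, the potential is
\[
\varphi(u)=\log\mu-\log\bigl(\rho^2-\|r(u)\|^2\bigr)
\quad\text{on}\quad
\calN=\{u:\mu>0,\ y\in Y_\mu,\ \|r(u)\|<\rho\}.
\]

\begin{algo}{Algorithm 1: Regularized Potential Reduction}
\texttt{(S.0):} Take any $y^0$, any $\mu_0>0$ with $y^0\in Y_{\mu_0}$, and
$\rho>\|r(u^0)\|$, where $u^0=(y^0,\mu_0)$. Fix $\gamma,\bar\beta\in(0,1)$ and
$\epsilon\ge0$. Let $k=0$.\\[0.5em]
\texttt{(S.1):} Let $z^k=z(u^k)$. Stop if $\|H(z^k)\|^2<\epsilon$.\\[0.5em]
\texttt{(S.2):} Pick $\beta_k\in[0,\bar\beta]$ and compute $d^k=(dy,d\mu)$ from
\[
d\mu=-(1-\beta_k)\mu_k,\qquad Jr(u^k)\,d^k=-r(u^k).
\]
\texttt{(S.3):} Let $\alpha_k$ be the largest
$\alpha\in\{1,\frac12,\frac14,\dots\}$ with $u^k+\alpha d^k\in\calN$ and
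\[
\varphi(u^k+\alpha d^k)\le\varphi(u^k)+\gamma\alpha\nabla\varphi(u^k)^Td^k .
\]
\texttt{(S.4):} Let $u^{k+1}=u^k+\alpha_kd^k$, increase $k$ by one, and return
to \texttt{(S.1)}.
\end{algo}

We first check that the steps are well defined. On $Y_\mu$ the function
$\Xi+\frac\mu2(\|x\|^2-\|\sigma\|^2)$ is convex in $x$ and concave in
$\sigma$. Adding its gradient inequalities in $x$ and in $\sigma$ at two
points, as in \cite{Ro70}, gives
\begin{equation}\label{eq:mono}
(y-y')^T\bigl(\Gamma(y)-\Gamma(y')\bigr)\ge-\mu\|y-y'\|^2,
\qquad y,y'\in Y_\mu .
\end{equation}
The function $\log\det W$ is concave in $y$, since $G$ is concave and
$\log\det$ is concave and increasing. Therefore
$r-y=(\Gamma/\mu+y)-\nabla_y\log\det W$ is monotone in $y$. It follows that
$v^T(J_yr)v\ge\|v\|^2$ for all $v$, so \texttt{(S.2)} has a unique solution.
Moreover,
\begin{equation}\label{eq:descent}
\nabla\varphi(u^k)^Td^k
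=-(1-\beta_k)-\frac{2\|r(u^k)\|^2}{\rho^2-\|r(u^k)\|^2}\le-(1-\bar\beta).
\end{equation}
As $\calN$ is open, the search in \texttt{(S.3)} is finite.

The convergence proof rests on the next inequality. All four terms on its left
side are nonnegative.

\begin{lemma}\label{lem:key}
Let $(\bar y,\bar L)$ be a KKT point and $\bar G=G(\bar\sigma)$. For every
$u\in\calN$,
\begin{equation}\label{eq:key}
\tfrac12\|y-\bar y\|^2+\tr L+\frac{L\bullet\bar G}{\mu}+\bar L\bullet L^{-1}
\ \le\ K:=n+\tr\bar L+\tfrac12(\rho+2\|\bar y\|)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $e=y-\bar y$ and $G=G(\sigma)$. Apply (\ref{eq:mono}) with
$y'=\bar y\in Y_\mu$. Then use the concavity of $L\bullet G(\cdot)$ and of
$\bar L\bullet G(\cdot)$, together with (\ref{eq:kkt}):
\begin{align*}
e^T\bigl(\Gamma(y)-\Gamma(\bar y)\bigr)&\ge-\mu\|e\|^2,\\
-e^T\nabla_y(L\bullet G)(y)&\ge L\bullet\bar G-L\bullet G,\\
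e^T\Gamma(\bar y)=e^T\nabla_y(\bar L\bullet G)(\bar y)&\ge\bar L\bullet G .
\end{align*}
The left sides add up to $e^T\Gamma_L(y,L)=\mu\,e^T(r-2\bar y-2e)$. Since
$G=\mu(L^{-1}-I)$, we have $L\bullet G=\mu(n-\tr L)$ and
$\bar L\bullet G=\mu(\bar L\bullet L^{-1}-\tr\bar L)$. Adding the three
inequalities and dividing by $\mu$ yields
\[
\|e\|^2+\tr L+\frac{L\bullet\bar G}{\mu}+\bar L\bullet L^{-1}
\le n+\tr\bar L+e^T(r-2\bar y).
\]
The last term is at most $\frac12\|e\|^2+\frac12(\rho+2\|\bar y\|)^2$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\{z^k\}$ be produced by Algorithm 1 with $\epsilon=0$.
\begin{enumerate}
\item If a KKT point exists, then $\mu_k\to0$, (a) and (d) hold, and every
accumulation point of $\{(y^k,L^k)\}$ is a KKT point.
\item Properties (a)--(d) all hold if and only if (E) holds.
\item If (\ref{eq:ce}) has a solution with $G(\bar\sigma)\succ0$, then (E)
holds and $\|H(z^k)\|=O(\mu_k)$.
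\end{enumerate}
\end{theorem}

\begin{proof}
1. By (\ref{eq:key}), $y^k$ and $L^k$ are bounded. Since $\mu_k$ decreases,
$W^k=G(\sigma^k)+\mu_kI$ is bounded too. This is (d), and (a) follows by
continuity.

Suppose that $\mu_k\ge\mu_*>0$ for all $k$. From $\tr L^k\le K$ and
$\varphi(u^k)\le\varphi(u^0)$ we get
\[
W^k\succeq(\mu_*/K)I,\qquad
\rho^2-\|r(u^k)\|^2\ge\mu_*\exp(-\varphi(u^0)).
\]
So the $u^k$ lie in a compact subset of $\calN$. The $d^k$, which depend
continuously on $(u^k,\beta_k)$, are then bounded. As $\nabla\varphi$ is
uniformly continuous near that compact set, we have $u^k+\alpha d^k\in\calN$ and
\[
\varphi(u^k+\alpha d^k)=\varphi(u^k)+\alpha\nabla\varphi(u^k)^Td^k+o(\alpha)
\]
for small $\alpha$, uniformly in $k$. By (\ref{eq:descent}), the steps
$\alpha_k$ are therefore bounded below by some $\alpha_*>0$. But then
$\mu_{k+1}\le(1-\alpha_*(1-\bar\beta))\mu_k$ for all $k$, a contradiction.

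Thus $\mu_k\to0$. The first three blocks of (\ref{eq:Hu}) are $O(\mu_k)$ and
$z^k\in\Omega$, so every accumulation point satisfies (\ref{eq:kkt}).

2. Under (E), part 1 gives (a) and (d), and shows that $0$ is the only
accumulation point of the bounded sequence $L^k$. The last block of
(\ref{eq:Hu}) then tends to zero as well, which gives (c) and (b).

Conversely, (b) and (d) provide a KKT point, and (c) gives $L^k\to0$. For any
KKT point $(\bar y,\bar L)$, inequality (\ref{eq:key}) gives
$\tr\bar L\le\|L^k\|\,(\bar L\bullet(L^k)^{-1})\le K\|L^k\|\to0$. Hence
$\bar L=0$.

3. By (\ref{eq:key}), $\tr L^k\le K\mu_k/\lambda_{\min}(\bar G)$. So all four
blocks of (\ref{eq:Hu}) are $O(\mu_k)$. With part 1 this gives (a)--(d), and
(E) follows from part 2.
\end{proof}

\begin{remark}
Condition (E) is stronger than solvability of (\ref{eq:ce}). For
$\Xi=\frac12\sigma x^2-\frac12\sigma^2-\sigma$, the KKT points $(x,\sigma,L)$
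include both $(\pm\sqrt2,0,0)$ and $(0,0,1)$. We claim that (E) is necessary
for Algorithm 1, not for every conceivable method.
\end{remark}

\section{Application to Sensor Network Localization}

Let $x=(x_1,\dots,x_N)$ list the positions of $N$ sensors in $\R^p$, so that
$n=pN$. Measurement $l$ is a distance $h_l$ between two sensors, or between a
sensor and a known anchor $a_j$. Accordingly, let
\[
q_l(x)=\|x_i-x_j\|^2-h_l^2\qquad\text{or}\qquad q_l(x)=\|x_i-a_j\|^2-h_l^2 .
\]
The objective $P=\frac12\|q\|^2$ leads to (\ref{eq:saddle}) with
\[
\Xi(x,\sigma)=\sigma^Tq(x)-\tfrac12\|\sigma\|^2,\qquad
G(\sigma)=\sum_l\sigma_lC_l,\qquad C_l=\nabla^2q_l .
\]
For exact distances the solution has $\sigma=0$ and $G=0$, so part 3 of
Theorem \ref{th:main} does not apply. We verify (E) directly.

Following So and Ye \cite{SY07}, call the network \emph{uniquely localizable}
if some placement $\tilde x$ in $\R^p$ matches all the measurements, and no
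other placement does so in any $\R^{p'}\supseteq\R^p$ with the same anchors.
The lifting at the end of the next proof is adapted from their work.

\begin{theorem}
For a uniquely localizable network, the iterates of Algorithm 1 with
$\epsilon=0$ satisfy (a)--(d) and $z^k\to(\tilde x,0,0,0)$.
\end{theorem}

\begin{proof}
The triple $(\tilde x,0,0)$ is a KKT point. By Theorem \ref{th:main} it
suffices to show that there is no other. Any KKT point $(x,\sigma,L)$ satisfies
\begin{equation}\label{eq:snl}
\sigma_l=q_l(x)+C_l\bullet L\qquad\text{for all }l .
\end{equation}
Since $L\bullet G(\sigma)=0$, this gives $\|\sigma\|^2=\sigma^Tq(x)$. The point
$x$ minimizes the convex function $\Xi(\cdot,\sigma)$, so
\[
\tfrac12\|\sigma\|^2=\Xi(x,\sigma)\le\Xi(\tilde x,\sigma)=-\tfrac12\|\sigma\|^2 ,
\]
and $\sigma=0$. Write $2L=\sum_{s=1}^nv^s(v^s)^T$, and split each $v^s$ into
blocks $v^s_i\in\R^p$. Then $C_l\bullet L$ equals $\sum_s\|v^s_i-v^s_j\|^2$ for
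two sensors, and $\sum_s\|v^s_i\|^2$ for a sensor and an anchor. By
(\ref{eq:snl}), the points $(x_i,v^1_i,\dots,v^n_i)$ match all the
measurements. Unique localizability forces $x=\tilde x$ and $L=0$.
\end{proof}

This result keeps the matrix constraint. We make no claim about the variant
with sign constraints on $\sigma$ used in the experiments of \cite{La14}.

\section{Conclusions}

The convergence theorem of \cite{La14} fails for two independent reasons: the
constrained equations may have no solution, and the least squares direction may
jam at the boundary. With a regularized Newton step and its potential, the four
conclusions hold exactly under (E). The single inequality (\ref{eq:key}) bounds
the iterates, rules out jamming, and shows that (E) is necessary. We have not
studied iteration complexity or numerical performance.

\begin{thebibliography}{99}

\bibitem{Gao00} D.Y. Gao, \emph{Duality Principles in Nonconvex Systems:
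Theory, Methods and Applications}, Kluwer, Dordrecht (2000).

\bibitem{GY93} O. G\"uler, Y. Ye, Convergence behavior of interior-point
algorithms, Math. Program. 60, 215--228 (1993).

\bibitem{La14} V. Latorre, A potential reduction method for canonical duality,
with an application to the sensor network localization problem,
arXiv:1403.5991 (2014).

\bibitem{MP99} R.D.C. Monteiro, J.-S. Pang, A potential reduction Newton method
for constrained equations, SIAM J. Optim. 9, 729--754 (1999).

\bibitem{PG20} S. Pougkakiotis, J. Gondzio, An interior point-proximal method
of multipliers for positive semi-definite programming, arXiv:2010.14285 (2020).

\bibitem{QSZ00} L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods
for nonlinear complementarity problems and box constrained variational
inequalities, Math. Program. 87, 1--35 (2000).

\bibitem{Ro70} R.T. Rockafellar, Monotone operators associated with
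saddle-functions and minimax problems, Proc. Sympos. Pure Math. 18, Part 1,
241--250 (1970).

\bibitem{SY07} A.M.-C. So, Y. Ye, Theory of semidefinite programming for sensor
network localization, Math. Program. 109, 367--384 (2007).

\bibitem{TLMO19} T. Tsuchiya, B.F. Louren\c{c}o, M. Muramatsu, T. Okuno, A
limiting analysis on regularization of singular SDP and its implication to
infeasible interior-point algorithms, arXiv:1912.09696 (2019).

\bibitem{WB00} A. W\"achter, L.T. Biegler, Failure of global convergence for a
class of interior point methods for nonlinear programming, Math. Program. 88,
565--574 (2000).

\bibitem{Za18} C. Z\u{a}linescu, On unconstrained optimization problems solved
using CDT and triality theory, arXiv:1810.09009 (2018).

\bibitem{ZL01} Y.-B. Zhao, D. Li, On a new homotopy continuation trajectory for
nonlinear complementarity problems, Math. Oper. Res. 26, 119--146 (2001).

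\bibitem{ZTZ04} G. Zhou, K.-C. Toh, G. Zhao, Convergence analysis of an
infeasible interior point algorithm based on a regularized central path for
linear complementarity problems, Comput. Optim. Appl. 27, 269--283 (2004).

\end{thebibliography}
\end{document}
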